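# Enforcing All Ghost Elimination Constraints for the Ring Spur Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the Ring Spur Assignment Problem (RSAP), a local ring has at most $R$ nodes. Fractional solutions evade this bound through long cycles called ghosts. Carroll, Fortz, Labbé and McGarraghy cut these off with Ghost Elimination Constraints (GECs), which they find heuristically. We ask whether all GECs can be enforced in polynomial time. We show that deciding whether a GEC is violated is NP-complete for every fixed $R\ge4$, even at points that satisfy the rest of their relaxation. Nevertheless, one linear extended formulation of polynomial size implies every GEC. The degree of the polynomial is large but does not depend on $R$. We also give a polynomial time procedure that either cuts off a fractional solution or certifies that it satisfies every inequality that the ring bound imposes on a single cycle.

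**Keywords:** Survivable Network Design, Extended Formulation, Separation, NP-Completeness Proof

## 1 Introduction

When a link of a self healing ring fails, its traffic is sent the other way round the ring. Operators therefore limit the number of nodes on a ring. The limit is easy to state in an integer program, but a linear relaxation may respect it only on average.

Carroll et al. (2013) meet this difficulty in their branch-and-cut algorithm for the RSAP. Their fractional solutions contain cycles longer than the ring bound $R$, which they name *ghosts*. They observe that a feasible solution must omit at least $\lceil |C|/R\rceil$ edges of such a cycle $C$. Since there may be exponentially many ghosts, they look for violated constraints by tracing cycles with the help of the node co-ordinates.

In this paper we ask whether the strength of the whole family can be obtained in polynomial time. We prove three results.

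1. For every fixed $R\ge4$, deciding whether a point violates a GEC is NP-complete. This holds even if the point satisfies all the other constraints and cuts of Carroll et al. (Theorem A.1).
2. For every graph and every $R\ge3$, there is a valid linear extended formulation that implies all GECs and has size polynomial in the number of nodes and in $R$ (Theorem 4.1).
3. GECs are only some of the inequalities that the ring bound imposes on a cycle. In polynomial time, with $R$ part of the input, we can either certify that a fractional solution satisfies all of these on all cycles, or cut it off by some valid inequality (Theorem 5.1).

The last two results do not contradict the first, because they may also remove points that violate no GEC. All three are complexity results. The formulation is far too large for direct use, and we report no computations.

The paper is organised as follows. Section 2 states the problem and Section 3 reviews related work. Section 4 presents the extended formulation and Section 5 the cut generation procedure. We conclude in Section 6 and give the NP-completeness proof in the Appendix.

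## 2 The Ghost Separation Problem

Let $G=(V,E)$ be a simple undirected graph on $n$ nodes, and let $3\le R<n$. A *ring system* is a set of node disjoint cycles, each with at most $R$ nodes. The local rings of an RSAP solution form a ring system. The other nodes are attached to these rings by spurs, and a tertiary ring interconnects the local rings. Any inequality valid for ring systems is therefore valid for the RSAP.

The formulation of Carroll et al. (2013) has a variable $x_{ijk}$ for the use of edge $e=\{i,j\}$ on the ring whose smallest node is $k$. We work with
$$x_e=\sum_k x_{ijk},\qquad w_e=1-x_e,$$
and call $w_e$ the *deficit* of $e$. The deficit $w(H)$ of a subgraph $H$ is the sum over its edges. Every solution of their linear relaxation satisfies
$$0\le x_e\le1\quad\forall\, e\in E,\qquad\qquad x(\delta(v))\le2\quad\forall\, v\in V, \tag{1}$$
where $\delta(v)$ is the set of edges at $v$. In this notation the GECs are
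$$w(C)\ \ge\ \lceil |C|/R\rceil\qquad\forall\text{ cycles }C\text{ with }|C|>R. \tag{2}$$

The problem GHOST SEPARATION is as follows.

**Instance:** A graph $G$, a ring bound $R$ and a rational vector $x$ satisfying (1).

**Question:** Does $x$ violate one of the constraints (2)?

A *window* is a path with $R$ edges. It has $R+1$ nodes, so no ring system contains it. This gives the valid *window inequalities*
$$w(P)\ge1\qquad\forall\text{ windows }P. \tag{3}$$

**Lemma 2.1.** *Let $x$ satisfy (1) and (3). Then every path with $\nu$ nodes has deficit at least $\lceil\nu/R\rceil-1$. Moreover, (2) holds for every cycle that has an edge with $x_e=0$.*

*Proof.* The path contains $\lfloor(\nu-1)/R\rfloor=\lceil\nu/R\rceil-1$ edge disjoint windows. For the second claim, apply the first to $C-e$ and add $w_e=1$. $\square$

## 3 Related Separation Problems and Formulations

Monemi and Gelareh (2017) give an RSAP formulation with $O(n^2)$ variables, further valid inequalities and a branch-and-cut algorithm. Cycle inequalities similar to (2) arise in node capacitated graph partitioning, where Ferreira et al. (1998) separate them heuristically. We know of no earlier complexity result or polynomial size formulation for the GECs.

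On one given cycle, the window inequalities form a set covering problem with a circulant matrix, and the GEC is its rank constraint. Bianchi et al. (2017), building on Bartholdi et al. (1980) and Eisenbrand et al. (2008), describe the integer hull of this problem and separate over it by a circulation method. Our difficulty is that the cycle is not given.

With $R=2$, formula (2) would give the odd cycle inequalities for matchings. Odd cycle inequalities have a polynomial size extended formulation (Yannakakis, 1991). For larger $R$, one can introduce variables for partial paths, as in the $p$-step routing formulations of Dollevoet et al. (2020). The exponent in the size of such a model grows with the length of the paths.

Our formulation applies a fixed level of the hierarchy of Sherali and Adams (1990) to position indexed variables, in the tradition of Picard and Queyranne (1978). Both devices are standard. The new point is that a level independent of $R$ suffices. The main obstacle is to locate an omitted edge of the cycle. Bazzi et al. (2017) treat an analogous search for knapsack cover inequalities by a communication protocol, and obtain an approximate formulation of quasi-polynomial size. Our argument avoids the search.

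A hard family of inequalities can be implied by a tractable one, as the clique constraints for stable sets show (Grötschel et al., 1988). In Section 5 we obtain such a result by combining disjunctive cuts (Balas, 1979) with an enumeration of paths of small deficit. An enumeration of this kind is used for infeasible path constraints by Ascheuer et al. (2001).

## 4 Ring Labels Formulation

A *ring label* for node $v$ is a tuple $(k,\ell,p,\mathrm{pre},\mathrm{suc})$ consisting of

- a ring name $k\in V$ and a ring size $\ell$ with $3\le\ell\le R$,
- a position $p\in\mathbb Z_\ell$,
- two distinct neighbours of $v$, its predecessor and its successor.

Node $v$ also has one *spur label*, with $(k,\ell,p)=(v,1,0)$ and no predecessor or successor. Labels on two distinct nodes $u,v$ are *compatible* if the following hold.

- **(C1)** Their triples $(k,\ell,p)$ differ.
- **(C2)** We have $\mathrm{suc}(u)=v$ if and only if $\mathrm{pre}(v)=u$. In that case $u$ and $v$ have the same name and size, and $p(v)=p(u)+1$. The same holds with $u$ and $v$ exchanged.

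We introduce a variable $\xi_{S,\sigma}\ge0$ for every $S\subseteq V$ with $|S|\le10$ and every assignment $\sigma$ of labels to $S$. The constraints are:
$$\xi_{\emptyset}=1, \tag{4}$$
$$\xi_{S,\sigma}=\sum_{\sigma'\text{ extending }\sigma}\xi_{S\cup\{v\},\sigma'}\qquad\forall\,|S|\le9,\ \sigma,\ v\notin S, \tag{5}$$
$$\xi_{S,\sigma}=0\qquad\text{if two labels of }\sigma\text{ are incompatible}, \tag{6}$$
$$x_{\{u,v\}}=\sum_{\sigma:\ v\in\{\mathrm{pre}(u),\,\mathrm{suc}(u)\}}\xi_{\{u\},\sigma}\qquad\forall\,u\in V,\ v\text{ adjacent to }u. \tag{7}$$

Constraints (4) and (5) give consistent probability distributions on the labels of small sets. Constraints (7) link these to the edge variables. A node has at most $n^3R^2$ labels, so there are $O((n^4R^2)^{10})$ variables and constraints.

**Theorem 4.1.** *For every graph and every $R\ge3$, the incidence vector of each ring system extends to a solution of (4)–(7), and every solution of (4)–(7) satisfies all GECs.*

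For the first claim, orient each ring, name it after its smallest node and number its nodes in order. Give all other nodes their spur labels. These labels are pairwise compatible and define a binary solution $\xi$.

The idea for the second claim is as follows. If we knew one omitted edge of $C$, the GEC would follow as in Lemma 2.1. So we start at some node and look for the edge at which $C$ leaves the ring of that node. A few labels cannot tell the first exit from a later one, since $C$ may re-enter the ring. We therefore count exits with weight $+1$ and re-entries with weight $-1$.

Each re-entry at the start then causes a loss of at most one in each segment of $C$. On the other hand, each segment has a surplus of one for each re-entry of its own. If we start where re-entries are rarest, the surplus covers the loss.

### 4.1 Local functions

Fix a solution of (4)–(7). Consider real functions of a complete assignment of labels, compatible or not. We call a function *local* if it can be evaluated by reading at most ten labels, where the choice of the next node may depend on the labels already read. A local function is a linear combination of indicators of assignments $(S,\sigma)$ with $|S|\le10$, one for each outcome of the reading.

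There is a linear functional $\mathbb E$ on the span of these indicators that maps the indicator of $(S,\sigma)$ to $\xi_{S,\sigma}$. Indeed, the indicators that use only ring labels form a basis of the span, and we define $\mathbb E$ on this basis. The remaining values follow from (5) by induction on the number of spur labels.

We use only two rules:

- $\mathbb E$ respects identities between sums of local functions.
- If a local function is non-negative whenever the labels read are pairwise compatible, then its value under $\mathbb E$ is non-negative. This follows from (6).

Pointwise statements below assume that the labels involved are pairwise compatible. The summation identities hold for all assignments.

For a binary sequence $f$, we mark its rises and falls by
$$f^\uparrow(j)=(1-f(j))f(j+1),\qquad f^\downarrow(j)=f(j)(1-f(j+1)).$$
Then
$$\sum_{j=c}^{c'-1}\big(f^\uparrow(j)-f^\downarrow(j)\big)=f(c')-f(c). \tag{8}$$

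### 4.2 Following a ring along the cycle

Fix a cycle $C=v_0v_1\dots v_{m-1}$ with $m>R$, and extend the indices periodically to $\mathbb Z$. Let $\omega_j=0$ if $v_{j+1}$ is the predecessor or successor of $v_j$, and $\omega_j=1$ otherwise. By (7), $\mathbb E\,\omega_j$ is the deficit of $\{v_j,v_{j+1}\}$.

Put $\varepsilon_j=-1$ if $\mathrm{suc}(v_j)=v_{j-1}$ or $\mathrm{pre}(v_j)=v_{j+1}$, and $\varepsilon_j=1$ otherwise. Writing $k_j,\ell_j,p_j$ for the name, size and position at $v_j$, we define the *tag*
$$\tau_j=\big(k_j,\ \ell_j,\ \varepsilon_j,\ (p_j-\varepsilon_j j)\bmod\ell_j\big).$$

**Lemma 4.2.** *If $\omega_j=0$, then $\tau_j=\tau_{j+1}$. If $\tau_i=\tau_j$, then $|i-j|\ne\ell_i$.*

*Proof.* We use (C2). If $\mathrm{suc}(v_j)=v_{j+1}$, then $\varepsilon_j=\varepsilon_{j+1}=1$ and $p_{j+1}=p_j+1$. If $\mathrm{pre}(v_j)=v_{j+1}$, then $\varepsilon_j=\varepsilon_{j+1}=-1$ and $p_{j+1}=p_j-1$. In both cases the tags agree.

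If $\tau_i=\tau_j$ and $|i-j|=\ell_i$, then $v_i$ and $v_j$ have the same triple $(k,\ell,p)$. They are distinct nodes because $\ell_i\le R<m$. This contradicts (C1). $\square$

For an index $c$, called an *anchor*, let
$$T_c(j)=\begin{cases}1&\text{if }\tau_j=\tau_c\text{ and }|j-c|<\ell_c,\\0&\text{otherwise.}\end{cases}$$
For every assignment, $T_c(c)=1$, and $T_c(j)=0$ when $|j-c|\ge R$. Lemma 4.2 gives
$$\omega_j=0\ \Longrightarrow\ T_c(j)=T_c(j+1), \tag{9}$$
$$T_c(j)\,T_c(j+\ell_c)=0. \tag{10}$$
The number of *re-entries* of $c$ is
$$U_c=\sum_{j=c}^{c+R-1}T_c^\uparrow(j).$$
We have $T_{c+m}(j+m)=T_c(j)$, and hence $U_{c+m}=U_c$.

Property (10) excludes pairs at distance $\ell_c$, but we need to exclude pairs at a distance that does not depend on the labels. Give the anchor a *span* $D\ge R$ and put $s=D-\ell_c+1$. The *checkpoints* of $c$ are the integers $c,c+s,c+2s,\dots$, together with the integers below $c$ that are congruent to $c-\ell_c$ modulo $s$.

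Let $\pi_c(j)$ be the first checkpoint met when moving from $j$ towards $c$, possibly $j$ itself. Define
$$\widehat T_c(j)=T_c(j)\,T_c(\pi_c(j)),\qquad H_c(j)=T_c(j)-\widehat T_c(j).$$
Both are binary, and both read only the labels at $c$, $j$ and $\pi_c(j)$.

**Lemma 4.3.**

*(a) If $i\le c\le j$ and $j-i=D$, then $\widehat T_c(i)+\widehat T_c(j)\le1$.*

*(b) For $j\ge c$, we have $H_c^\uparrow(j)\le T_c^\uparrow(j)$.*

*(c) We have $\mathbb E\sum_{j=c}^{c+R-1}\widehat T_c^{\,\uparrow}(j)\le\mathbb E\,U_c$.*

*Proof.* (a) Suppose that both terms equal one, and put $h=\pi_c(j)-\ell_c$. Since $T_c(\pi_c(j))=1$, we have $h<c$, so $h$ is a checkpoint. Also,
$$h-i=(s-1)-(j-\pi_c(j))\in\{0,\dots,s-1\}.$$
Hence $h=\pi_c(i)$. Then $T_c(h)=T_c(h+\ell_c)=1$, contrary to (10).

(b) The function $H_c$ vanishes at checkpoints. So if it rises at $j$, then $\pi_c(j+1)=\pi_c(j)$, and $T_c$ is zero at this checkpoint. Thus $H_c=T_c$ at both $j$ and $j+1$, and $T_c$ rises.

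(c) The sequences $\widehat T_c$ and $H_c$ cannot rise together. If $\widehat T_c$ rises, then either $T_c$ rises or $H_c$ falls. With (b), this gives the local inequality
$$\widehat T_c^{\,\uparrow}(j)+H_c^\uparrow(j)\le T_c^\uparrow(j)+H_c^\downarrow(j).$$
Sum over $j$ and use (8) with $H_c(c)=H_c(c+R)=0$. $\square$

### 4.3 The surplus of a segment

Let $c$ and $c'\ge c+R$ be anchors, each with its own span. On the *segment* $c\le j\le c'$, define
$$L=T_c,\qquad Q=T_{c'}(1-L),\qquad O=1-L-Q.$$
Exactly one of these equals one at each index. Define also
$$\widehat Q=\widehat T_{c'}(1-L),\qquad F=1-\widehat T_c-\widehat Q.$$
Let $w[c,c']$ denote the total deficit of the edges of the segment.

**Lemma 4.4.** *Let $g(0),g(1),\dots$ be binary functions, each reading at most three labels, with $g(i)=0$ for $i\ge R$. Then*
$$\mathbb E\sum_{i=0}^{R-1}\big(g(i)-g(i+1)\big)F(c+i+1)\ \le\ w[c,c']-1-\mathbb E\,U_c.$$

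*Proof.* Write $F=F_1+F_2$, where $F_1=O+H_c$ and $F_2=Q-\widehat Q$. Both are binary, and both vanish at $c$ and at $c'$. By summation by parts, and because the increments of $F_2$ add up to zero, the sum in the lemma equals
$$\sum_{j=c}^{c'-1}\Big[g(j-c)\big(F_1(j+1)-F_1(j)\big)+\big(1-g(j-c)\big)\big(F_2(j)-F_2(j+1)\big)\Big]. \tag{11}$$
The term of index $j$ is at most $\max\{F_1^\uparrow(j),F_2^\downarrow(j)\}$. We show that it is at most $O^\uparrow(j)+Q^\downarrow(j)$.

Suppose that $F_1$ rises and $O$ does not. Then $O(j)=0$ and $H_c$ rises. By Lemma 4.3(b), $L$ rises too. Hence $Q(j)=1$ and $Q(j+1)=0$.

Suppose next that $F_2$ falls. We have $F_2(j)=Q(j)\big(1-T_{c'}(\pi_{c'}(j))\big)=1$, so $j$ is not a checkpoint of $c'$. Thus $\pi_{c'}(j+1)=\pi_{c'}(j)$, and $F_2(j+1)=0$ forces $Q(j+1)=0$. Again $Q$ falls.

This bound reads at most nine labels: three for $g(j-c)$, and those at $c$, $c'$, $j$, $j+1$, $\pi_c(j)$ and $\pi_{c'}(j+1)$. Therefore the value of (11) under $\mathbb E$ is at most $\mathbb E\sum_j\big(O^\uparrow(j)+Q^\downarrow(j)\big)$.

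Finally, (9) gives the local inequality
$$O^\uparrow(j)+L^\uparrow(j)+Q^\uparrow(j)\le\omega_j.$$
Sum it over the segment. The rises of $L$ add up to $U_c$. Since $Q(c)=0$ and $Q(c')=1$, the rises of $Q$ exceed its falls by one. The result follows. $\square$

### 4.4 Proof of Theorem 4.1

Write $m=qR+r$ with $q\ge1$ and $1\le r\le R$. We must show that $w(C)\ge q+1$.

Choose $c_0$ to minimise $\mathbb E\,U_{c_0}$. Put $c_t=c_0+tR$ for $1\le t<q$, and $c_q=c_0+m$. Give $c_0$ and $c_q$ the span $R+r-1$, and give the other anchors the span $R$. Let $F^t$ and $\widehat Q^t$ be the functions of the segment from $c_t$ to $c_{t+1}$. Set
$$g(i)=\widehat T_{c_0}(c_0+i)=\widehat T_{c_q}(c_q+i),\qquad\lambda_i=g(i)-g(i+1).$$
Then $\sum_{i=0}^{R-1}\lambda_i=1$. We bound
$$\Phi=\mathbb E\sum_{i=0}^{R-1}\lambda_i\sum_{t=0}^{q-1}F^t(c_t+i+1)$$
from both sides. By Lemma 4.4 and the choice of $c_0$,
$$\Phi\ \le\ w(C)-q-\sum_{t=0}^{q-1}\mathbb E\,U_{c_t}\ \le\ w(C)-q-q\,\mathbb E\,U_{c_0}. \tag{12}$$

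For the lower bound, we group the terms by anchor. For $0\le i<R$, let
$$Y_t(i)=1-\widehat Q^{t-1}(c_{t-1}+i+1)-\widehat T_{c_t}(c_t+i+1)\qquad(1\le t<q),$$
$$Y_q(i)=1-\widehat Q^{q-1}(c_{q-1}+i+1)-\widehat T_{c_q}(c_q+i).$$
In each $Y_t(i)$, the two arguments enclose $c_t$ and differ by its span. Since $\widehat Q^{t-1}\le\widehat T_{c_t}$, Lemma 4.3(a) gives $Y_t(i)\in\{0,1\}$. Hence
$$\lambda_iY_t(i)\ge-g^\uparrow(i).$$
This inequality is local. The factor $\lambda_i$ reads at most four labels, since $\pi_{c_0}(j+1)\in\{\pi_{c_0}(j),j+1\}$ for $j\ge c_0$. The factor $Y_t(i)$ reads at most six, at two anchors, two arguments and two checkpoints.

Directly from the definitions,
$$\sum_{t=0}^{q-1}F^t(c_t+i+1)=\lambda_i+\sum_{t=1}^{q}Y_t(i).$$
Multiply by $\lambda_i$ and sum over $i$. Using $\lambda_i^2\ge\lambda_i$ and Lemma 4.3(c), we obtain
$$\Phi\ \ge\ 1-q\,\mathbb E\sum_{i=0}^{R-1}g^\uparrow(i)\ \ge\ 1-q\,\mathbb E\,U_{c_0}. \tag{13}$$
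Together, (12) and (13) give $w(C)\ge q+1$. $\square$

## 5 A Cut Generation Algorithm

For a cycle $C$ with $|C|>R$, let $\mathcal P(C)$ be the convex hull of the incidence vectors of those subsets of $E(C)$ that contain no window. A *cycle inequality* is an inequality valid for some $\mathcal P(C)$. This class contains the GECs and all other facets of the corresponding circulant covering polytopes.

**Theorem 5.1.** *There is a polynomial time algorithm that, given $G$, $R$ and a rational $x^*$ satisfying (1), does one of the following:*

- *it returns an inequality that is valid for all ring systems and violated by $x^*$, or*
- *it correctly reports that $x^*$ satisfies every cycle inequality.*

The inequality returned need not be a cycle inequality.

### 5.1 Windows of small deficit

**Lemma 5.2.** *If $x$ satisfies (1) and $G$ has maximum degree $\Delta$, then there are $O(nR^5\Delta^5)$ windows of deficit less than two. They can be listed in polynomial time.*

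*Proof.* Call an edge *firm* if $x_e>2/3$. By (1), each node meets at most two firm edges. Thus a path that arrives at a node by a firm edge has at most one firm continuation.

A path of deficit less than two has at most five edges that are not firm. Given its length, it is determined by its first node, the positions of these edges, a neighbour for each of them, and a direction for each of at most six firm stretches. So there are $O(nR^5\Delta^5)$ such paths of each length up to $R$. A depth first search that stops when the deficit reaches two lists them all. $\square$

Let $\mathcal K$ be the polytope defined by (1) and (3). Lemma 5.2 allows us to separate over $\mathcal K$ in polynomial time. For a window $P$, define
$$\mathcal K_P=\operatorname{conv}\bigcup_{e\in P}\{x\in\mathcal K:x_e=0\}.$$
Every ring system lies in $\mathcal K_P$.

For rational polytopes whose vertices have polynomial encoding length, linear optimisation and separation are polynomially equivalent (Grötschel et al., 1988). We can optimise over $\mathcal K_P$ by optimising over $R$ faces of $\mathcal K$. Hence we can also separate over $\mathcal K_P$ in polynomial time.

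### 5.2 The algorithm

1. Separate $x^*$ from $\mathcal K$.
2. List the windows $P$ whose deficit at $x^*$ is less than two, and separate $x^*$ from each $\mathcal K_P$.
3. Return the first cut found. If there is none, report that all cycle inequalities hold.

*Proof of Theorem 5.1.* The running time and the validity of the cuts were shown above. Suppose that no cut is found. Let $C$ have edges $e_0,\dots,e_{m-1}$ in order, with $m>R$. We show that the restriction of $x^*$ to $C$ lies in $\mathcal P(C)$.

Suppose first that $C$ contains a listed window $P$. Then $x^*$ is a convex combination of points of $\mathcal K$, each of which vanishes on some edge $e$ of $C$. On the path $C-e$, the window inequalities have an interval matrix, which is totally unimodular. So each of these points restricts to a convex combination of subsets of $C-e$ that contain no window.

Otherwise, every window of $C$ has deficit at least two. Let $W_j$ be the total deficit of $e_0,\dots,e_{j-1}$. Choose $\theta$ uniformly in $[0,1)$, and delete $e_j$ if $[W_j,W_{j+1})$ meets $\theta+\mathbb Z$. Each edge $e$ is kept with probability $x^*_e$.

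The edges of a window form at most two intervals of $\{0,\dots,m-1\}$. One of these has deficit at least one, and so contains a deleted edge. Thus the kept edges never contain a window, and their expected incidence vector is the restriction of $x^*$. $\square$

## 6 Conclusion

For $R\ge4$, no polynomial time routine finds a violated GEC whenever there is one, unless P = NP. The full strength of the family is nevertheless available in polynomial time, from one linear program whose size has an exponent independent of $R$. Cut generation extends to all cycle inequalities.

We leave open the complexity of GHOST SEPARATION for $R=3$, and whether a polynomial size formulation can imply all cycle inequalities. It would also be useful to find a much smaller formulation with the property of Theorem 4.1.

## Appendix - Complexity of Ghost Separation

We reduce from the following version of PATH WITH FORBIDDEN PAIRS (Gabow et al., 1976; Garey and Johnson, 1979).

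**Instance:** A simple acyclic digraph with in- and out-degrees at most two, a source $s$, a sink $t\ne s$, and a collection of disjoint pairs of arcs.

**Question:** Is there a directed path from $s$ to $t$ that uses at most one arc of each pair?

We recall why this is NP-complete. Given a 3-SAT formula, place in series a two-way choice of paths for each variable and a three-way choice for each clause, using binary branchings. Each occurrence of a literal receives one arc on the variable path of that literal and one arc on its own clause path. These two arcs are paired. An admissible path selects the false literal of each variable and a true literal of each clause.

**Theorem A.1.** *For every fixed $R\ge4$, GHOST SEPARATION is NP-complete. This holds even if $x$ satisfies (3) and comes from a fractional solution of constraints (2)–(16), (18)–(22), (24) and (25) of Carroll et al. (2013).*

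*Proof.* A violated cycle is a certificate, so the problem is in NP. We construct a point $x$ on a complete graph. Edges not mentioned have value zero.

*Main nodes.* A *gadget* has $R$ nodes, divided into two *blocks*. Block $A$ is an edge $a_1a_2$. Block $B$ is a path on $R-2\ge2$ nodes with ends $b_1$ and $b_2$. Block edges have value 1.

Each node of the digraph receives a gadget with one *cross edge* $a_2b_2$. Each forbidden pair receives a gadget with two cross edges, $a_1b_1$ and $a_2b_2$. Cross edges have value $2/3$.

We add one further node $o$ and the following *links*, each of value $1/3$:

- $b_1(u)a_1(v)$ for each unpaired arc $(u,v)$,
- $b_1(u)a_i(f)$ and $b_i(f)a_1(v)$ if $(u,v)$ is the $i$-th arc of the pair $f$,
- $b_1(t)\,o$ and $o\,a_1(s)$.

The *route* of an unpaired arc is its link. The route of the $i$-th arc of $f$ consists of its two links and the path $a_i,a_{3-i},b_{3-i},\dots,b_i$ through the gadget of $f$. We regard the path through $o$ as the route of an extra arc $(t,s)$.

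*Strands.* In each node gadget take four pieces: two copies of the whole path from $a_1$ to $b_1$, one copy of $A$ and one of $B$. Reserve the first whole copy and $B$ for outgoing arcs, and the other two pieces for incoming arcs. For each arc, join a piece of its tail to a piece of its head by its route, using each piece at most once.

The resulting paths, the unused pieces and two copies of the one-node path $o$ are the *strands*. Each strand has at most $3R$ nodes. Give weight $1/3$ to every strand and to the $R$-cycle of every pair gadget. These weights add up to one on each main node and to $x_e$ on each edge defined so far.

*Auxiliary nodes.* Put $\eta=1/(3R+9)$. For each strand create $R+3$ new sets of nine nodes. For each such set, close the strand into a cycle by a path through all nine nodes, and give this cycle weight $\eta$. These cycles replace the strand. Also give each triangle of the set weight $(1-\eta)/28$.

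We now have a weighted family of cycles that covers every node with total weight one. Let $x$ be its edge vector. This agrees with the values above. Every edge at an auxiliary node has value at most $1/4+\eta<1/3$.

*Feasibility.* In this step, equation numbers and variables are those of Carroll et al. (2013). Number the auxiliary nodes first, and assign each cycle to its smallest node $k$. Let $x_{ijk}$ and $z_{ik}$ be the total weights of the cycles assigned to $k$ that contain $\{i,j\}$ and $i$ respectively. Set $y_{ii}=1$, use no spurs, set $\alpha=z$, and let $\beta$ be a Hamiltonian cycle.

Constraints (4)–(6), (8), (18), (19) and (21) hold for any single cycle through $k$ and for the empty ring, so they hold by convexity. Constraint (7) asks that the cycles assigned to $k$ have average size at most $R$. This needs checking only when $k$ is the smallest node of a nine-node set. There the total weight is one, and the average size is at most
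$$\eta(3R+9)+3(1-\eta)\le4\le R.$$
The remaining constraints hold because every node has total weight one and $\beta$ is a Hamiltonian cycle.

*Window inequalities.* Block edges have deficit 0, cross edges have deficit $1/3$, and all other edges have deficit at least $2/3$. A window has $R+1$ nodes, so it contains an edge $e$ of the last kind.

If its deficit were below one, then $x_e>0$ and all its other edges would be block edges. Count $o$ and the auxiliary nodes as one-node blocks. The two blocks joined by $e$ then have at most $R$ nodes in total, a contradiction. So the window inequalities hold. By Lemma 2.1, we need only consider cycles $C$ with $|C|>R$ in the support of $x$.

*Cycles with auxiliary nodes.* If $C$ has only auxiliary nodes, then $w(C)\ge2|C|/3\ge\lceil|C|/R\rceil$.

Otherwise, split $C$ into maximal main paths and maximal auxiliary paths. An auxiliary node has at most one main neighbour in the support, so an auxiliary path has $j\ge2$ nodes. Together with its two attaching edges, it has deficit at least
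$$2(j+1)/3\ge\lceil j/R\rceil+1.$$
A main path with $\nu$ nodes has deficit at least $\lceil\nu/R\rceil-1$. The two kinds alternate, so adding these bounds gives the GEC.

*Cycles on main nodes.* Such a cycle is too long to lie in one gadget. Deleting its links and $o$ leaves paths inside gadgets, which we call *visits*. Orient $C$. Charge each visit with the deficit of its own edges and of the link that follows it. If $o\in C$, charge $o$ with the deficit $2/3$ of the link that follows it.

A visit with one end in $A$ and the other in $B$ is a *traversal*, and uses exactly one cross edge. Any other visit is an *$A$-turn* or a *$B$-turn*, according to the block containing its ends, and uses zero or two cross edges. Consecutive visits are always joined between an $A$-block and a $B$-block. So there are equally many turns of each kind, and we pair them up.

A *group* is a traversal or a pair of turns. The possibilities are:

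| Group | Charge | Number of nodes |
|---|---|---|
| traversal | $1$ | $\le R$ |
| pair of turns, no cross edge | $4/3$ | $\le R$ |
| pair of turns, two cross edges | $2$ | $<2R$ |
| pair of turns, four cross edges | $8/3$ | $\le2R$ |

Let $\kappa$ be the sum of the integer parts of the charges of the groups. If $o\notin C$, then $|C|\le\kappa R$ and $w(C)\ge\kappa$, so the GEC holds.

If $o\in C$, then $|C|\le\kappa R+1$ and $w(C)\ge\kappa+2/3$. The GEC is violated exactly when $|C|=\kappa R+1$ and $w(C)<\kappa+1$. By the table, this means that every visit is a traversal of all $R$ nodes of its gadget.

In that case no gadget is visited twice, and a pair gadget entered at $a_i$ is left at $b_i$. So $C-o$ describes a directed path from $s$ to $t$ that uses at most one arc of each pair. Conversely, such a path gives a cycle through $o$ on which every visit is a full traversal, and its GEC is violated.

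The construction takes polynomial time, which completes the proof. $\square$
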